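# Robust Linear Regression: A Short Proof of the Accuracy Tradeoff for General Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dohmatob and Scetbon (2023) determined, up to absolute constants, the least adversarial risk of a linear model with prescribed standard accuracy, for every attack norm and feature covariance. We give a shorter, self-contained proof of their main theorem, including the existence and uniqueness of its regularization parameter. The proof rests on one observation: when the penalty is increased, a regularized model continues to beat every model at least as accurate as itself. We need no formula for the adversarial risk, no conjugate functions, no Lagrange multiplier and no outside result on proximal maps. Gaussianity is not needed either.

## 1 Introduction

Small perturbations of a test input can ruin the predictions of an accurate model (Szegedy et al., 2013), and protection against them may cost accuracy (Tsipras et al., 2019). For linear regression, Dohmatob and Scetbon (2023) quantified this cost. They showed that a regularized version of the generative model is nearly the most robust model of a given accuracy. They also found a tolerance above which the accuracy requirement costs only a constant factor. We consider the following question.

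**Question 1.** *How little is needed to prove this tradeoff in full?*

**Summary of Our Contributions.**

- *One Comparison in Place of Two Tools.* The original proof solves the constrained problem with a Lagrangian. Separately, it obtains the regularization parameter from a monotonicity lemma of Sra (2011, Lemma 4), which is proved by differentiating Moreau envelopes. Our Lemma 2, whose proof is a single inequality, serves both purposes.
- *No Evaluation of the Adversarial Risk.* The original proof computes the worst attack by Fenchel–Legendre duality, takes a Gaussian expectation, and estimates the result by a scalar optimization. We replace these three steps by pairing each attack with its negative (Lemma 1).
- *The Full Statement.* Theorem 1 covers all norms, covariances, attack strengths and tolerances, under a second-moment assumption only. We also prove the continuity and strict monotonicity that the original leaves implicit. Zero tolerance, where the original multiplier is infinite, needs no separate treatment.

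**Related works.** Javanmard et al. (2020) computed exact tradeoffs for Euclidean attacks on isotropic features. Xing et al. (2021) identified the most robust model under Euclidean attacks for general covariances. Scetbon and Dohmatob (2023) used multiplicative proxies for the risk to handle general norms.

The theorem proved here, and the plan of minimizing a quadratic proxy, belong to Dohmatob and Scetbon (2023, Section 4.2). That work appeared at ICML 2024 under another title. Our comparisons refer only to Appendices C and G of the arXiv version, and we know of no independent proof.

Our ingredients have precedents. Ribeiro and Schön (2023) obtained Lemma 1 for $\ell_p$ attacks from the exact worst-case loss. Its lower bound also reflects the principle that input noise acts as a quadratic penalty (Bishop, 1995). Lemma 2 is a variant of the classical fact that a penalized minimizer is Pareto optimal; see Everett (1963) and Lorenz and Worliczek (2013, Theorem 2.3). Equation (3) is the discrepancy principle of Morozov (1966), and the continuity argument is the usual one from Berge's maximum theorem. What we contribute is the shorter route through these ideas. None of the cited results is assumed.

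## 2 Problem Formulation

**Notations.** Fix any norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|w\|_\star:=\sup_{\|\delta\|\le1}\delta^\top w$. Write $\|w\|_\Sigma^2:=w^\top\Sigma w$. The symbol $\asymp$ denotes equality up to absolute multiplicative constants.

### 2.1 Data Distribution

Let $(x,y)$ be a random pair in $\mathbb R^d\times\mathbb R$. We assume only that the standard risk has the form

$$
E(w):=\mathbb E\,(x^\top w-y)^2=\sigma^2+\|w-w_0\|_\Sigma^2, \tag{1}
$$

with $\Sigma$ positive definite and $w_0\ne0$. This includes the model of Dohmatob and Scetbon, in which $x\sim N(0,\Sigma)$ and $y=x^\top w_0+z$ with independent noise $z\sim N(0,\sigma^2)$.

### 2.2 Adversarial Risk and Accurate Models

For an attack strength $r\ge0$ and a tolerance $\epsilon\in[0,1]$, define

$$
E(w,r):=\mathbb E\sup_{\|\delta\|\le r}\big((x+\delta)^\top w-y\big)^2,
\qquad
\mathcal W_\epsilon:=\{w:\|w-w_0\|_\Sigma\le\epsilon\|w_0\|_\Sigma\}.
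$$

The quantities to be estimated are

$$
E_{opt}(r):=\inf_{w\in\mathbb R^d}E(w,r),
\qquad
E_{opt}(r,\epsilon):=\inf_{w\in\mathcal W_\epsilon}E(w,r).
$$

## 3 Analysis of the Regularized Models

### 3.1 A Proxy for the Adversarial Risk

For $\lambda\ge0$, put $J_\lambda(w):=E(w)+\lambda\|w\|_\star^2$.

**Lemma 1.** *For all $w\in\mathbb R^d$ and $r\ge0$, we have $J_{r^2}(w)\le E(w,r)\le2J_{r^2}(w)$.*

### 3.2 Increasing the Regularization

The function $J_\lambda$ is continuous, coercive and strictly convex, so it has a unique minimizer $w_\lambda$. This is the vector that Dohmatob and Scetbon call $w^{prox}(\lambda)$. At $\lambda=0$ it equals $w_0$, as the notation suggests. Following them, set

$$
G(\lambda):=\|w_\lambda-w_0\|_\Sigma^2,
\qquad
F(r,\lambda):=G(\lambda)+r^2\|w_\lambda\|_\star^2=J_{r^2}(w_\lambda)-\sigma^2. \tag{2}
$$

The next lemma is the key observation. A competitor at least as accurate as $w_\lambda$ can lose to it only by having a larger dual norm. A heavier penalty then widens the gap.

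**Lemma 2.** *If $E(w)\le E(w_\lambda)$, then $J_\mu(w_\lambda)\le J_\mu(w)$ for every $\mu\ge\lambda$.*

## 4 Characterizing the Tradeoff

### 4.1 Preliminaries

**Lemma 3.** *The function $G$ is continuous and strictly increasing on $[0,\infty)$.*

Define the *free lunch threshold* $\epsilon_{FL}(r):=\sqrt{G(r^2)}/\|w_0\|_\Sigma$. Since $G(0)=0$, Lemma 3 shows that for $0\le\epsilon\le\epsilon_{FL}(r)$ the equation

$$
G(\lambda)=\epsilon^2\|w_0\|_\Sigma^2 \tag{3}
$$

has exactly one solution $\lambda_{opt}(r,\epsilon)$ in $[0,r^2]$. For $\epsilon\ge\epsilon_{FL}(r)$, put $\lambda_{opt}(r,\epsilon):=r^2$. The two definitions agree at the threshold.

### 4.2 Main Result

**Theorem 1** (Dohmatob and Scetbon, 2023, for Gaussian data). *Let $r\ge0$, $\epsilon\in[0,1]$ and $\lambda=\lambda_{opt}(r,\epsilon)$.*

*(A) (**Tradeoff**) The model $w_\lambda$ belongs to $\mathcal W_\epsilon$, and*

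$$
\sigma^2+F(r,\lambda)\;\le\;E_{opt}(r,\epsilon)\;\le\;E(w_\lambda,r)\;\le\;2\big(\sigma^2+F(r,\lambda)\big).
$$

*In particular, $E_{opt}(r,\epsilon)\asymp E(w_\lambda,r)\asymp\sigma^2+F(r,\lambda)$.*

*(B) (**Free Lunch**) If $\epsilon\ge\epsilon_{FL}(r)$, then $E_{opt}(r)\le E_{opt}(r,\epsilon)\le2E_{opt}(r)$.*

The theorem is proved in Appendix A and the lemmas in Appendix B.

## 5 Some Consequences of the Proof

Neither of the following remarks is needed for Theorem 1.

### 5.1 Non-Gaussian and Misspecified Data

Let $(x,y)$ be any square-integrable pair with $\Sigma:=\mathbb E[xx^\top]$ invertible and $\mathbb E[yx]\ne0$. Expanding the square gives (1) with $w_0=\Sigma^{-1}\mathbb E[yx]$ and $\sigma^2=E(w_0)$. So the theorem requires neither independent noise nor a linear regression function.

In this generality the factor $2$ in (A) is attained. Take $d=1$, $r=\epsilon=1$, and $y=x$ uniform on $\{\pm1\}$. Then $E(w,1)=(|1-w|+|w|)^2$ has minimum $1$, while $J_1(w)=(1-w)^2+w^2$ has minimum $1/2$.

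### 5.2 The Constant for Gaussian Data

The original theorem leaves its constants unspecified, but its proof gives $1+c$ with $c=\sqrt{2/\pi}$. This value is easily recovered. In the proof of Lemma 1, the maximum exceeds $e^2+s^2$ by exactly $2|e||s|$. For Gaussian data $\mathbb E|e|=c\sqrt{E(w)}$, so

$$
E(w,r)-J_{r^2}(w)=2c\,r\|w\|_\star\sqrt{E(w)}\le c\,J_{r^2}(w).
$$

Hence $1+c$ may replace $2$ throughout Theorem 1.

## 6 Concluding Remarks

The tradeoff follows from the symmetry of the attack set and from the inequality defining the regularized model. Convexity serves only to make that model unique.

**Possible Extensions.** Lemmas 1 and 2 hold in any class of linear models, such as sparse ones, on which $J_\lambda$ has a unique minimizer. For a nonconvex class, however, the regularization path may jump. The tolerances it skips would need a further argument.

## Appendix A: Proof of Theorem 1 (Main Result)

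We claim that $w_\lambda$ lies in $\mathcal W_\epsilon$ and minimizes $J_{r^2}$ there.

- If $\epsilon\ge\epsilon_{FL}(r)$, then $w_\lambda=w_{r^2}$ is the global minimizer, and it lies in $\mathcal W_\epsilon$ by the definition of $\epsilon_{FL}(r)$.
- Otherwise, (3) says that $\mathcal W_\epsilon=\{w:E(w)\le E(w_\lambda)\}$, and the claim is Lemma 2 with $\mu=r^2$.

Lemma 1 now gives

$$
J_{r^2}(w_\lambda)\le E_{opt}(r,\epsilon)\le E(w_\lambda,r)\le2J_{r^2}(w_\lambda),
$$

which is (A) by (2). In the first case, Lemma 1 also gives $J_{r^2}(w_\lambda)=\min J_{r^2}\le E_{opt}(r)$. Since $E_{opt}(r)\le E_{opt}(r,\epsilon)$ trivially, (B) follows. ∎

## Appendix B: Technical Proofs

### B.1 Proof of Lemma 1

Put $e=x^\top w-y$ and $s=\delta^\top w$. The attacks $\pm\delta$ cause the losses $(e\pm s)^2$, which are nonnegative and have average $e^2+s^2$. Hence

$$
e^2+s^2\le\max_\pm\,(e\pm s)^2\le2(e^2+s^2).
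$$

Take the supremum over the symmetric ball $\|\delta\|\le r$, on which $\sup s^2=r^2\|w\|_\star^2$. Then take expectations. ∎

### B.2 Proof of Lemma 2

We may assume $w\ne w_\lambda$. Then $J_\lambda(w_\lambda)<J_\lambda(w)$, so

$$
0\le E(w_\lambda)-E(w)<\lambda\big(\|w\|_\star^2-\|w_\lambda\|_\star^2\big).
$$

The bracket is therefore positive, and the factor $\lambda$ in front of it may be increased to $\mu$. ∎

### B.3 Proof of Lemma 3

*Continuity.* The map $\lambda\mapsto w_\lambda$ takes values in the compact set $\mathcal W_1$, because $E(w_\lambda)\le J_\lambda(w_\lambda)\le J_\lambda(0)=E(0)$. Its graph $\{(\lambda,v):J_\lambda(v)\le J_\lambda(w)\text{ for all }w\}$ is closed. So this map is continuous, and hence so is $G$.

*Strict increase.* Suppose that $\lambda<\mu$ and $G(\mu)\le G(\lambda)$. Lemma 2 with $w=w_\mu$ shows that $v:=w_\lambda$ minimizes $J_\mu$ as well as $J_\lambda$. The polynomials $t\mapsto J_\mu(tv)$ and $t\mapsto J_\lambda(tv)$ are then both stationary at $t=1$. So is their difference $(\mu-\lambda)t^2\|v\|_\star^2$, which forces $v=0$. But $0$ does not minimize $J_\lambda$, since $t\mapsto J_\lambda(tw_0)$ has slope $-2\|w_0\|_\Sigma^2<0$ at $t=0$. ∎
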